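\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{How Accurate Can a Poll Be on a Given Budget? A Chapman--Robbins Bound per Unit Cost Which Is Tight for Adaptive Clean Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pollster with a fixed budget can contact more people, pay for better answers, or return to people already contacted. Xu, Lai and Khajehnejad called the trade-off between quality and quantity clean sensing, and optimized predetermined allocations in several models. We characterize the minimax mean-squared error over all adaptive strategies and all estimators. The result holds for every linear target, every compact convex class of populations, every menu of instruments and costs, and every budget $D$. The error lies between $\omega(D)^2/4$ and $8\omega(D)^2$, where $\omega$ is a Chapman--Robbins bound per unit cost that involves only one respondent. The upper bound is achieved by following the same randomized interview script with every respondent and averaging a score. When the cost of an interview is bounded, this is asymptotically within a factor of two of the best root-mean-squared error, and asymptotically exactly optimal whenever the rate is parametric.

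We then solve two problems explicitly. Under nonresponse that depends arbitrarily on the vote, the minimax root-mean-squared error is, up to absolute constants, the least achievable value of $E\min\{1,\sqrt{C/D}\}$, where $C$ is the cost of reaching a voter. For estimating a density at a point from repeatable Gaussian measurements, the noise costs a power of the budget in dimension one, a factor $\log D\log\log D$ in dimension two, and only a constant in higher dimensions.
\end{abstract}

Keywords: clean sensing, the Chapman--Robbins bound, minimax estimation, adaptive sampling, polling, nonresponse, deconvolution.

\section{Introduction}

The quality of data can usually be bought. A voter who ignores a phone call can be visited at home, a doubtful answer can be checked, and a noisy measurement can be repeated. Each of these uses money that could have paid for a larger sample.

Motivated by the polls of 2016, Xu, Lai and Khajehnejad \cite{XLK} asked how such a budget should be spent. For predetermined allocations with diagonal Fisher information, they minimized the Cram\'er--Rao bound and found that each source enters through its Fisher information per unit cost. They also optimized plain averaging of distorted answers. In a separate part of their paper, they obtained lower bounds of Chapman--Robbins type from Lagrange duality.

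These results do not say how accurate a poll can be. The Cram\'er--Rao bound need not be attainable, and with unknown distortions an unbiased estimator may not exist. Plain averaging is only one estimator. Most importantly, a pollster can adapt: she can keep many interviews open, compare them, and decide from everything heard so far whom to question next and how. We want the smallest error achievable by any such method.

We show that the two parts of \cite{XLK}, suitably extended, are dual to each other, and that together they answer this question. Consider populations $f+h$ and $f-h$ such that no way of interviewing a \emph{single} respondent from $f$ yields more than $1/D$ units of information about $h$ per unit of expected cost. Let $\omega(D)$ be half the largest difference in the target between two such populations. For a linear target on a compact convex class, the minimax mean-squared error $R(D)$ satisfies
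\[
\tfrac14\,\omega(D)^2\le R(D)\le 8\,\omega(D)^2\qquad\text{for every }D>0 .
\]
No smoothness, identifiability or finite dimension is assumed. The constraints that define $\omega$ are indexed by interview scripts, and their Lagrange multiplier is itself a randomized script. Using that script independently on every respondent, and averaging, gives the upper bound.

Hence adapting \emph{across} respondents is worth at most an absolute constant in minimax risk. Adapting \emph{within} an interview can be worth a power of the budget, as our Gaussian example shows. For nonresponse, the theorem turns an estimation problem into a search problem, and yields a simple rule for when to stop pursuing a voter.

Section \ref{sec:form} sets up the model, and Section \ref{sec:rel} discusses earlier work. Section \ref{sec:main} states the main theorem, and Section \ref{sec:upper} constructs the strategy. Sections \ref{sec:gauss} and \ref{sec:poll} treat Gaussian measurements and polling with nonresponse. Section \ref{sec:lower} proves the lower bounds. The Appendix contains an estimate for planar random walk.

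\section{Problem Formulation}
\label{sec:form}

Respondents have hidden types $Z_1,Z_2,\dots$, drawn independently from a probability measure $f$, the \emph{population}. We know only that $f$ belongs to a convex class $\cF$. The target $T:\cF\to\mathbb R$ is bounded, affine and not constant. The main example is $T(f)=\int t\,df$.

The \emph{history} of a respondent is the list $x=(a_1,y_1,\dots,a_k,y_k)$ of the instruments used on that respondent and the answers obtained. After history $x$, a known set of instruments is available. A \emph{reading} with instrument $a$ has a known cost $c(x,a)$. Given all types and all earlier data, its answer has a known law $Q(\cdot\mid z,x,a)$, where $z$ is the respondent's type. We assume that costs are bounded away from zero, and choose the unit so that $c\ge1$. All spaces are standard Borel, and all rules are measurable.

A \emph{strategy with budget $D$} repeatedly selects a respondent, old or new, and an instrument. Its choices may depend on a random seed and on all earlier answers. It spends at most $D$ on every run, and then reports an estimate $\hat T$. The minimax risk is
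\[
R(D)=\inf_{\text{strategies}}\ \sup_{f\in\cF}E_f\big(\hat T-T(f)\big)^2 .
\]

A \emph{script} $\pi$ is a strategy that uses at most one respondent and has some finite budget. Its \emph{transcript} consists of its seed and the final history. We write $P_f^\pi$ for the law of the transcript, and $m_f^\pi$ for the expected cost. Both are affine in $f$. A \emph{score} is a bounded function of the transcript.

The general upper bound needs the following compactness condition. The lower bounds do not.

\medskip
\noindent\textbf{(A)} \emph{$\cF$ has a compact Hausdorff topology in which $T$ is continuous, and in which $f\mapsto E_f^\pi G$ is continuous for every script $\pi$ and score $G$.}
\medskip

For $T(f)=\int t\,df$, condition (A) holds if $t$ is bounded and $\cF$ is a weakly compact set of densities in an $L^1$ space. It also holds if the type space is compact metric, $t$ is continuous, $\cF$ is weakly closed, and each $z\mapsto Q(\cdot\mid z,x,a)$ is continuous in total variation. The menu of instruments need not be compact.

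To model $K$ demographic groups, let a type list one person from each group, and let the first instrument select the group. Allowing a single reading gives the sampling model of \cite{XLK}. To model unknown distortions, include in the type the answers that a person would give. Bounds on the probabilities of lying are then linear constraints on $\cF$. A respondent may also stand for a whole data source with its own random distortion, or for a scenario in a nested simulation.

\section{Related Works}
\label{sec:rel}

For independent samples from one fixed experiment, two-point bounds govern the estimation of linear functionals on convex classes. This theory is due to Donoho and Liu \cite{DL}, Juditsky and Nemirovski \cite{JN}, and Polyanskiy and Wu \cite{PW}. The closest to our work is \cite{PW}, which dualizes a $\chi^2$ modulus into the bias and variance of an average. Our use of a minimax theorem follows \cite{JN,PW}. Rohde and Steinberger \cite{RS} obtained an analogue for the choice of a locally private channel, and Elfving's theorem \cite{Elf} is the classical duality for choosing among linear measurements. Our setting adds three features: the experiment is itself a sequential policy, its cost is random and depends on the unknown population, and interviews can be interleaved.

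Lee and Valiant \cite{LV} reduced fully adaptive algorithms to single-coin algorithms in order to prove lower bounds for a mixture of coins. In query complexity, Bassilakis et al.\ \cite{BDG} studied interleaved queries to many samples, and Ben-David and Blais \cite{BB} used ratios of cost to Hellinger distance. The ideas of reducing to one respondent and of normalizing information by cost therefore have precedents. We combine them into a matching pair of bounds for general estimation problems.

Budgeted minimax problems have otherwise been studied one model at a time. Examples are functionals of the arm distribution in infinite-armed bandits \cite{WBH}, sources with different group compositions \cite{HSK}, contact channels with nonresponse \cite{Tao}, and the distribution of subject means \cite{Rep}. For nested expectations, Giles and Haji-Ali \cite{GH} concentrate samples near a threshold, and \cite{Curv} exhibits convex penalties whose adaptive costs differ by an iterated logarithm. We know of no earlier characterization covering all instruments, costs and convex classes, and of no earlier statement of Theorem \ref{thm:gauss} for $d\ge2$ or of Theorem \ref{thm:poll}.

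\section{Clean Sensing: The Minimax Risk in Terms of Information per Unit Cost}
\label{sec:main}

We first record that adaptivity does not make the respondents dependent a posteriori.

\begin{lemma}
\label{lem:post}
For each population $f$ there is a kernel $f(\cdot\mid x)$ with the following property. Run any strategy on $n$ respondents drawn from $f$, and let $x_1,\dots,x_n$ be their final histories. Given the seed and all the data, the law of $(Z_1,\dots,Z_n)$ is $\prod_i f(\cdot\mid x_i)$.
\end{lemma}

\begin{proof}
Put $f(\cdot\mid\emptyset)=f$. Define $f(\cdot\mid x,a,y)$ by disintegrating $f(dz\mid x)\,Q(dy\mid z,x,a)$ with respect to $y$. On standard Borel spaces this can be done measurably in $(x,a,y)$. Now use induction on the number of readings. The choice of respondent $i$ and instrument $a$ is a function of what is already known. The law of the answer depends on the types only through $Z_i$. So only the $i$-th factor changes, and it changes by the rule just given.
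\end{proof}

A \emph{pair} $(f,h)$ consists of a population $f$ and a signed measure $h$ with $f\pm h\in\cF$. Put
\[
T(h)=\frac{T(f+h)-T(f-h)}2,\qquad \eta=\frac{dh}{df},\qquad M(x)=\int\eta(z)\,f(dz\mid x).
\]
Then $|\eta|\le1$, $|M|\le1$ and $M(\emptyset)=0$. For $|u|\le1$, Lemma \ref{lem:post} shows that the likelihood ratio of the data under $f+uh$ against $f$ is
\begin{equation}
\label{eq:LR}
L_u=E_f\Big[\prod_i\big(1+u\eta(Z_i)\big)\ \Big|\ \text{seed, data}\Big]=\prod_i\big(1+uM(x_i)\big).
\end{equation}
For a script with final history $x$, define its information by
\[
I^\pi(f,h)=E_f^\pi M(x)^2=\chi^2\big(P^\pi_{f+h}\,\|\,P^\pi_f\big).
\]
This is the denominator of the Chapman--Robbins bound. It is also the Fisher information about $u$ at $u=0$. Call the pair \emph{$D$-admissible} if
\begin{equation}
\label{eq:adm}
I^\pi(f,h)\le m_f^\pi/D\qquad\text{for every script }\pi .
\end{equation}
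Both sides are averages over the seed, so it suffices to check nonrandomized scripts. Thus (\ref{eq:adm}) is a stopping and control problem for one respondent with known prior $f$. Finally, let
\[
\omega(D)=\sup\{T(h):\ (f,h)\text{ is $D$-admissible}\}.
\]
Replacing $h$ by $h/\sqrt k$ shows that
\begin{equation}
\label{eq:scale}
\omega(D)\le\omega(D/k)\le\sqrt k\,\omega(D)\qquad(k\ge1).
\end{equation}

\begin{theorem}
\label{thm:main}
Assume (A).
\begin{enumerate}
\item[(a)] For every $D>0$,
\[
\tfrac14\,\omega(D)^2\le R(D)\le\omega(D/8)^2\le8\,\omega(D)^2 .
\]
\item[(b)] Suppose that no history costs more than $B$. Then $R(D)\le\frac{D}{D-3B}\,\omega(D)^2$ for $D>3B$.
\item[(c)] Suppose, in addition, that $D\omega(D)^2$ is slowly varying at infinity, as it is whenever it is bounded. Then $R(D)=(1+o(1))\,\omega(D)^2$ as $D\to\infty$.
\item[(d)] Without the assumptions of (b) and (c), let $0<\delta\le1/16$. The infimum of the errors that can be guaranteed with probability $1-\delta$ on $\cF$ is within absolute constant factors of $\omega(D/\log(1/\delta))$.
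\end{enumerate}
The upper bounds in (a)--(c) hold even if we only allow strategies that repeat one script on new respondents and average one score. The lower bounds do not require (A).
\end{theorem}

The upper bounds are proved in Section \ref{sec:upper}, and the lower bounds in Section \ref{sec:lower}.

The constant $1/4$ in (a) and the limiting constant $1$ in (b) cannot be improved. Let the type be a vote $\pm1$, revealed at cost one, and let $T$ be its mean. For integer $D\ge1$ we have $\omega(D)^2=1/D$, while the classical binomial minimax risk is $R(D)=(1+\sqrt D)^{-2}$. The ratio is $1/4$ at $D=1$ and tends to one.

To connect with \cite{XLK}, let $J(f,h)$ be the supremum of $I^\pi(f,h)/m_f^\pi$ over scripts of positive expected cost. Then
\[
D\omega(D)^2=\sup_{(f,h)}T(h)^2\min\{D,\,1/J(f,h)\}.
\]
Consider the polling model of \cite{XLK} with costs in $[1,B]$ and target $\sum_k\alpha_k\theta_k$. There $J=\max_k h_k^2/p_k^*$, where $h_k$ is the change in $\theta_k$ and $p_k^*<\infty$ is the least cost per unit of Fisher information in group $k$. Part (c) gives $DR(D)\to\sup_{\theta\in(0,1)^K}(\sum_k\alpha_k\sqrt{p_k^*})^2$. So the worst case of their formula is the asymptotic risk over all adaptive strategies. Theorem \ref{thm:main} remains valid when no such formula is finite.

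Some hypotheses of this kind are necessary. Suppose that one unknown source among $K$ reports $\theta=\pm1$ and the others report zero. This class is not convex. Any two of its members are distinguished by two readings, but estimating $\theta$ takes order $K$ readings. As for (A), take all populations on the nonzero integers and $t(z)=\operatorname{sign}z$. Let instrument $a\in\mathbb N$ cost one, reveal $z$ if $|z|\le a$, and return a blank otherwise. Then $\omega(D)\le D^{-1/2}$, while point masses at $\pm z$ with $z\to\infty$ show that $R(D)=1$.

\section{Optimal Sensing Strategy: One Script and Plain Averaging}
\label{sec:upper}

For a script $\pi$ and a score $G$, write
\[
b_f=E_f^\pi G-T(f),\qquad v_f=\Var_f^\pi G,\qquad m_f=m_f^\pi .
\]
For $0<B\le\infty$, define $\omega_B$ like $\omega$, but impose (\ref{eq:adm}) only on scripts that never spend more than $B$. Thus $\omega_\infty=\omega$.

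\subsection{The Lagrange Dual Problem}

\begin{theorem}
\label{thm:dual}
Assume (A), and let $D,\varepsilon>0$ and $0<B\le\infty$. There are a script that never spends more than $B$ and a score such that
\begin{equation}
\label{eq:strong}
|b_f|+\sqrt{m_fv_f/D}\le\omega_B(D)+\varepsilon\qquad\text{for all }f\in\cF .
\end{equation}
Conversely, every script and score satisfy
\begin{equation}
\label{eq:weak}
\omega(D)\le\sup_f|b_f|+\sup_f\sqrt{m_fv_f/D}.
\end{equation}
\end{theorem}

\begin{proof}
For $(f_1,f_2)\in\cF^2$ put $f=(f_1+f_2)/2$ and $h=(f_1-f_2)/2$. A multiplier is a triple $(\lambda,\pi,\phi)$, where $\lambda\ge0$, $\pi$ is a script spending at most $B$, and $\phi$ is a score. Consider the Lagrangian
\[
\Phi=T(h)+\lambda\Big(\frac{m_f^\pi}{D}+\frac14E_f^\pi\phi^2-\frac{E^\pi_{f_1}\phi-E^\pi_{f_2}\phi}{2}\Big).
\]

We use Fan's minimax theorem \cite{Fan} in the following form. Let $\Phi(p,q)$ be continuous and affine in $p$, which ranges over a convex set with a compact Hausdorff topology. Suppose that the family of functions $\Phi(\cdot,q)$ is closed under convex combinations. Then $\max_p\inf_q\Phi=\inf_q\max_p\Phi$.

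By (A), our $\Phi$ is continuous and affine in $(f_1,f_2)$. Take two multipliers and weights $s_1+s_2=1$, and put $\lambda=s_1\lambda_1+s_2\lambda_2$. If $\lambda>0$, let $\pi$ use its seed to select $\pi_i$ with probability $s_i\lambda_i/\lambda$, and let $\phi$ be the corresponding $\phi_i$. The Lagrangian of this multiplier is the required convex combination. The case $\lambda=0$ is trivial. So Fan's theorem applies.

The last fraction in $\Phi$ equals $E_f^\pi[M\phi]$. Minimizing over $\phi$ gives the bounded score $\phi=2M$ and the value
\[
T(h)+\lambda\big(m_f^\pi/D-I^\pi(f,h)\big).
\]
The infimum of this over $\lambda$ and $\pi$ is $T(h)$ if all the constraints hold, and $-\infty$ otherwise. Hence $\max\inf\Phi=\omega_B(D)$. It follows that one multiplier has $\Phi\le\omega_B(D)+\varepsilon$ on all of $\cF^2$.

Fix that multiplier. For $g\in\cF$ put
\[
e(g)=T(g)-\lambda E_g^\pi\phi,\qquad s(g)=\lambda\Big(\frac{m_g^\pi}{D}+\frac14E_g^\pi\phi^2\Big).
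\]
Since $s$ is affine, $2\Phi=(s+e)(f_1)+(s-e)(f_2)$. Therefore
\[
\sup(s+e)+\sup(s-e)\le2\big(\omega_B(D)+\varepsilon\big).
\]
Let $\kappa=\frac12[\sup(s+e)-\sup(s-e)]$. Then $s+|e-\kappa|\le\omega_B(D)+\varepsilon$ on $\cF$. The score $G=\kappa+\lambda\phi$ has bias $\kappa-e(g)$ and variance at most $\lambda^2E_g^\pi\phi^2$. By the inequality of arithmetic and geometric means, $s(g)\ge\sqrt{m_gv_g/D}$. This proves (\ref{eq:strong}).

For the converse, every pair satisfies
\[
T(h)=\tfrac12(b_{f-h}-b_{f+h})+E_f^\pi\big[M(G-E_f^\pi G)\big].
\]
If the pair is $D$-admissible, the last term is at most $\sqrt{I^\pi v_f}\le\sqrt{m_fv_f/D}$.
\end{proof}

\subsection{Plain Averaging under a Hard Budget}

The cost of a script is random, and its mean is unknown. We therefore interview respondents one after another until the next reading would exceed the budget. We discard the unfinished interview and average the scores of the completed ones. The exchangeability identities in the next proof go back to Pathak \cite{Pat}.

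\begin{lemma}
\label{lem:avg}
Suppose that the script never spends more than $B$, and that $D>3B$. For every $f$, this average has mean-squared error at most
\[
b_f^2+\frac{m_fv_f}{D-3B}.
\]
\end{lemma}

\begin{proof}
If the script almost surely takes no reading, the law of $G$ is known, and we report its mean. Otherwise $m_f>0$. Let $(G_i,C_i)$ be the independent scores and costs of full interviews. The number of completed interviews is
\[
N=\max\{k:\ C_1+\dots+C_k\le D\},\qquad 3\le N<\infty .
\]
The event $\{N=k\}$ is symmetric in the first $k$ interviews, so these are exchangeable given $N=k$. Hence the average $\bar G$ satisfies $E\bar G=EG_1$.

To compute its variance, assume $EG_1=0$. Exchangeability gives
\[
E[\bar G^2\mid N]=E[G_1G_2\mid N]+\frac{E[(G_1-G_2)^2\mid N]}{2N},
\]
and so $\Var\bar G=E[(G_1-G_2)^2/(2N)]$. Let
\[
N'=\max\{k:\ C_3+\dots+C_{k+2}\le D-2B\}.
\]
Then $1\le N'\le N$, and $N'$ is independent of the first two interviews. Thus $\Var\bar G\le v_f\,E[1/N']$. Finally, apply the identity for the mean to the costs of these $N'$ interviews. Their total exceeds $D-3B$, so
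\[
m_f=E\,\frac{C_3+\dots+C_{N'+2}}{N'}\ge(D-3B)\,E\frac1{N'} .\qedhere
\]
\end{proof}

\subsection{Proof of the Upper Bounds in Theorem \ref{thm:main}}

Apply Theorem \ref{thm:dual} with $D-3B$ in place of $D$, and then Lemma \ref{lem:avg}. This gives
\begin{equation}
\label{eq:RB}
R(D)\le\omega_B(D-3B)^2\qquad(D>3B).
\end{equation}
In parts (b) and (c) we have $\omega_B=\omega$, and the upper bounds follow from (\ref{eq:scale}).

For (a), we show that very expensive interviews can be dispensed with. Suppose that a pair satisfies the constraints defining $\omega_B(D')$. Let $\pi$ be any script, with cost $C$. Let $\pi'$ be the same script, stopped just before its cost would exceed $B$. Their histories agree when $C\le B$. Since $|M|\le1$,
\[
I^\pi\le I^{\pi'}+P_f^\pi(C>B)\le m_f^\pi\Big(\frac1{D'}+\frac1B\Big).
\]
With $B=D'=D/4$, the pair is $D/8$-admissible. So (\ref{eq:RB}) yields $R(D)\le\omega(D/8)^2$.

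For (d), split the budget into $k=\lceil8\log(1/\delta)\rceil$ independent runs. By (a) and Markov's inequality, each run can be made to err by more than $3\omega(D/(8k))$ with probability at most $1/4$. By Hoeffding's inequality, their median does so with probability at most $e^{-k/8}\le\delta$. Now use (\ref{eq:scale}). \qed

\section{Clean Sensing of Gaussian Measurements: Dimension Two Is Critical}
\label{sec:gauss}

Let the type be a vector $Z\in\mathbb R^d$. Each reading costs one and returns $Z$ plus independent standard Gaussian noise. Readings can be repeated freely. We write $Y_t$ for the sum of a respondent's first $t$ readings, and $\varphi$ for the standard Gaussian density.

Fix $\beta>0$ and $L>\|\varphi\|_{C^\beta}$, where $C^\beta$ is the usual H\"older norm, including the supremum norm. Let $\cF$ consist of the probability densities with $\|f\|_{C^\beta}\le L$, and let $T(f)=f(0)$. With one reading per respondent this is Gaussian deconvolution, for which the rates are logarithmic \cite{CH}. With $D$ noiseless observations the minimax risk has order $D^{-2\beta/(2\beta+d)}$. In this section, implied constants depend only on $d,\beta,L$.

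\begin{theorem}
\label{thm:gauss}
As $D\to\infty$,
\[
R(D)\asymp
\begin{cases}
D^{-\beta/(\beta+1)},& d=1,\\[3pt]
\big(\log D\,\log\log D\,/\,D\big)^{\beta/(\beta+1)},& d=2,\\[3pt]
D^{-2\beta/(2\beta+d)},& d\ge3 .
\end{cases}
\]
\end{theorem}

\begin{proof}
We use only Lemma \ref{lem:avg} and the bound $R\ge\omega^2/4$, neither of which needs (A). For small $r$ put
\[
\Lambda(r)=1/r\quad(d=1),\qquad \Lambda(r)=\log\tfrac1r\,\log\log\tfrac1r\quad(d=2),\qquad \Lambda(r)=1\quad(d\ge3).
\]
Choose $r=2^{-j}$, with $j$ an integer, so that $Dr^{2\beta+d}\asymp\Lambda(r)$. The claim is that $R(D)\asymp r^{2\beta}$.

\emph{Upper bound.} Put $n=4^j$. Then $n\le D/4$ for large $D$. For $0\le k<j$, let $\epsilon_k$ be $2^{k-j-1}$ if $d=1$, $1/(2j)$ if $d=2$, and $2^{-k-2}$ if $d\ge3$. In each case $\sum_k\epsilon_k\le1/2$. Put
\[
w_k=1+2\sqrt{\log(2^{d/2}/\epsilon_k)} .
\]
The script dismisses the respondent after $4^k$ readings if $|Y_{4^k}|>w_k2^k$. A respondent who passes all $j$ checks is read $n$ times in total. Call this event $A$.

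By sufficiency, $q(y)=P(A\mid Y_n=y,Z)$ does not depend on $Z$. Given $Y_n=y$ with $|y|\le\sqrt n$, each vector $Y_t/\sqrt t$, $t\le n$, is Gaussian with mean of norm at most one and covariance at most the identity. For a standard Gaussian vector $\xi$ we have $P(|\xi|>w)\le2^{d/2}e^{-w^2/4}$. So check $k$ fails with conditional probability at most $\epsilon_k$, and $q(y)\ge1/2$.

Choose a bounded function $H$, supported on the unit ball, such that $H*\varphi$ has integral one and vanishing moments of orders $1,\dots,\lfloor\beta\rfloor$. This is possible because the moments of $H*\varphi$ are an invertible triangular function of those of $H$, and a polynomial on the ball can match any finite list of moments. Use the score
\[
G=\one_A\,r^{-d}H(Y_n/\sqrt n)/q(Y_n).
\]
Then $E_fG=\int f(rz)(H*\varphi)(z)\,dz$, so Taylor's theorem gives $|b_f|\lesssim r^\beta$. Each average $Y_t/t$ has density at most $L$. Therefore
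\[
v_f\lesssim r^{-d},\qquad m_f\lesssim1+\sum_{k<j}4^{k}(w_k2^{-k})^d\lesssim\Lambda(r).
\]
Lemma \ref{lem:avg} gives $R(D)\lesssim r^{2\beta}+\Lambda(r)r^{-d}/D\lesssim r^{2\beta}$.

\emph{Lower bound.} Take $f=\varphi$ and $h=\eta\varphi$, where
\[
\eta=ar^\beta(\psi-\gamma),\qquad \psi(z)=e^{-|z|^2/(2r^2)},\qquad \gamma=E_f\psi(Z)\le r^d .
\]
For a sufficiently small constant $a>0$, we have $f\pm h\in\cF$ and $T(h)\gtrsim ar^\beta$. It remains to check $D$-admissibility. A nonrandomized script that takes a reading is a bounded stopping time $\tau\ge1$. We will show that its information satisfies
\begin{equation}
\label{eq:goal}
I^\tau\lesssim a^2r^{2\beta+d}\,E_f\tau/\Lambda(r).
\end{equation}
For small $a$, this implies (\ref{eq:adm}).

After $t$ readings, the posterior of $Z$ is Gaussian with covariance $(1+t)^{-1}$ times the identity. So for $t\ge1$,
\[
K_t:=E_f[\psi(Z)\mid Y_t]\le\min\{1,(2r^2t)^{d/2}\}.
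\]
Let $\tilde P$ be the law under which $Z$ has density $\psi\varphi/\gamma$. This density is a centered Gaussian with variance at most $r^2$ in each coordinate. Since $E_fK_\tau^2=E_f[\psi(Z)K_\tau]$,
\begin{equation}
\label{eq:IK}
I^\tau\le a^2r^{2\beta}E_fK_\tau^2\le a^2r^{2\beta+d}\,\tilde EK_\tau .
\end{equation}
For $d=1$, (\ref{eq:goal}) follows from the first inequality and $K_\tau^2\le2r^2\tau$. For $d\ge3$, it follows from the second inequality and $K_\tau\le1\le E_f\tau$.

For $d=2$, let $P_0$ be the law of the readings when $Z=0$, and put $n'=1/r$. On the first $n'$ readings, the Kullback--Leibler divergence of $\tilde P$ from $P_0$ is at most $n'\tilde E|Z|^2/2\le r$. By Pinsker's inequality,
\[
\tilde EK_\tau\le2r^2n'+\tilde P(\tau>n')\le3\sqrt r+P_0(\tau>n').
\]
Lemma \ref{lem:plane} in the Appendix gives $P_0(\tau>n')\lesssim E_f\tau/\Lambda(r)$. Also $\sqrt r\lesssim1/\Lambda(r)$ and $E_f\tau\ge1$. This proves (\ref{eq:goal}).
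\end{proof}

Thus in dimension three or more, $D$ well-placed noisy readings are as good as $D$ noiseless observations, up to a constant. This gain comes entirely from adapting within an interview. Suppose that $d\ge2$ and that all readings of a respondent must be bought at once, so that $\tau$ is constant for a nonrandomized script. Then (\ref{eq:IK}) gives $I^\tau\le2a^2r^{2\beta+d+2}\tau$. Taking $r^{2\beta+d+2}=1/D$, we find that the risk is at least of order $D^{-2\beta/(2\beta+d+2)}$.

\section{Clean Sensing for Opinion Polling: A Square-Root Law under Nonresponse}
\label{sec:poll}

\subsection{Modeling Voters Who Are Hard to Reach}

A voter has a vote $V\in\{-1,1\}$ and a hidden profile $W$ that describes how he reacts to attempts at contact. The law $\nu$ of $W$ is fixed. The dependence of the vote on the profile is arbitrary: $\theta(w)=E[V\mid W=w]$ is any measurable function into $[-1,1]$. The target is the margin $T=\int\theta\,d\nu$. Condition (A) holds for the weak-star topology on the unit ball of $L^\infty(\nu)$.

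There may be any number of contact modes, such as calls, letters, visits and payments. Mode $a$ is always available and costs $c(a)\ge1$. An attempt produces an outcome whose law depends only on $(W,a)$, independently of earlier attempts given $W$. Some outcomes are successes, and a success also reveals $V$. Failed attempts may carry information about $W$.

A \emph{contact policy} $\sigma$ is a possibly endless, adaptive and randomized rule for attempting to reach one voter. Let $C_\sigma\in[1,\infty]$ be its cost up to and including the first success. The law of $C_\sigma$ does not depend on $\theta$. Define
\[
S(D)=\inf_\sigma E\min\big\{1,\sqrt{C_\sigma/D}\big\}.
\]

\subsection{Optimal Polling Strategy}

\begin{theorem}
\label{thm:poll}
For every $\nu$, every set of contact modes, and every $D\ge1$,
\[
\tfrac12S(D)\le\omega(D)\le\tfrac32S(D),\qquad\text{and hence}\qquad \tfrac1{16}S(D)^2\le R(D)\le18\,S(D)^2 .
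\]
\end{theorem}

\begin{proof}
\emph{From a policy to a script.} Fix $\sigma$, and write $C=C_\sigma$, $s=E\min\{1,\sqrt{C/D}\}$ and $p=P(C>D)$. Draw an independent allowance $U\in[1,D]$ with $P(U\ge x)=x^{-1/2}$ for $1\le x\le D$. Follow $\sigma$ until the first success, or until the next attempt would take the total cost above $U$. Use the score
\[
G=V\sqrt C\ \text{ if }C\le U,\qquad G=0\ \text{ otherwise}.
\]
Its mean is $E[V;\,C\le D]$, so $|b_f|\le p$. Moreover,
\[
v_f\le E[\sqrt C;\,C\le D]=\sqrt D\,(s-p),\qquad
m_f\le E\min\{C,U\}\le E\int_0^{\min\{C,D\}}\frac{dx}{\sqrt x}=2\sqrt D\,s .
\]
By (\ref{eq:weak}), $\omega(D)\le p+\sqrt{2s(s-p)}\le3s/2$.

\emph{From a script to a policy.} Let $\omega'>\omega(D)$. By Theorem \ref{thm:dual}, some script $\pi$ and score $G$ have $|b_f|+\sqrt{m_fv_f/D}\le\omega'$ for all $f$. Take expectations under the population $\theta\equiv0$, in which $V$ is a fair sign independent of $W$. Let $\mu=EG$, and let $A$ be the event that the script obtains a success. Put
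\[
g(w)=E[GV\mid W=w],\qquad q(w)=P(A\mid W=w),\qquad v(w)=E[(G-\mu)^2\mid W=w],
\]
and let $m(w)$ be the expected cost given $W=w$.

Under a general $\theta$, the score has mean $\mu+\int g\theta\,d\nu$. Comparing the biases at $\theta=\pm\operatorname{sign}(1-g)$ gives $\int|1-g|\,d\nu\le\omega'$. Given $W$, the law of the transcript restricted to $A^c$ does not depend on $V$. Hence
\[
g(w)=E[(G-\mu)V\one_A\mid W=w],\qquad\text{and so}\qquad g(w)^2\le v(w)q(w).
\]

Let $\sigma$ repeat $\pi$ on the same voter, with fresh seeds, until a success occurs. Given $W=w$, the rounds are independent up to the first success, and each succeeds with probability $q(w)$. By Wald's identity, $E[C_\sigma\mid W=w]\le m(w)/q(w)$ when $q(w)>0$. Write $\kappa(w)=E[\min\{1,\sqrt{C_\sigma/D}\}\mid W=w]$. Then $\kappa\le1$, and Jensen's inequality gives $\kappa\le\sqrt{m/(qD)}$ where $q>0$. Since $g=0$ where $q=0$, we have everywhere
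\[
\kappa\le|1-g|+|g|\kappa\le|1-g|+\sqrt{mv/D}.
\]
Integrating over $\nu$ and using the Cauchy--Schwarz inequality gives $S(D)\le2\omega'$. The bounds on $R(D)$ now follow from Theorem \ref{thm:main}(a).
\end{proof}

The resulting advice has three parts. Choose the order of contact modes to minimize the expected square root of the cost, capped at the budget. Give each voter a random allowance with tail $x^{-1/2}$. Weight each answer by the square root of what it cost. Subsampling of nonrespondents is due to Hansen and Hurwitz \cite{HH}, and reweighted random truncation is familiar from simulation \cite{RG}. Theorem \ref{thm:poll} shows that this particular version is optimal up to an absolute constant among all adaptive polls and all estimators.

For example, suppose that the only mode is a call of cost one, which a voter answers with a hidden probability $W$. Given $W$, the cost $C$ is geometric, with mean $1/W$ and $P(C\ge1/(2W)\mid W)\ge1/2$. Therefore
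\[
\sqrt{R(D)}\asymp E\min\{1,(DW)^{-1/2}\}
\]
with absolute constants. The risk has order $1/D$ if and only if $EW^{-1/2}<\infty$, although pursuing every voter to the end has finite mean cost only if $EW^{-1}<\infty$. The formula has the same form as the square-root allocation of \cite{XLK}, with one group for each value of $W$. Here, however, the pollster cannot see to which group a voter belongs.

\section{New Lower Bounds Which Hold for All Adaptive Strategies}
\label{sec:lower}

The next theorem applies to biased and unbiased estimators alike, and it does not use (A).

\begin{theorem}
\label{thm:lower}
Let $k>0$, and let $(f,h)$ be $D/k$-admissible. Fix a strategy with budget $D$, and let $\rho$ be its worst-case mean-squared error on $\cF$. For $0<u<1$,
\begin{align}
\big(E_f\sqrt{L_uL_{-u}}\big)^2&\ge(1-u^2)^k,\label{eq:aff}\\
\rho&\ge T(h)^2\,u^2(1-u^2)^k,\label{eq:two}\\
\rho&\ge T(h)^2/(1+k^{1/4})^4.\label{eq:cr}
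\end{align}
\end{theorem}

\begin{proof}
The strategy contacts at most $\lfloor D\rfloor$ respondents. Number them in order of first contact. Let $C_i$ be the amount spent on respondent $i$, and put $M_i=M(x_i)$.

Fix $i$ and a population $g$. Define a script $\pi_{i,g}$ as follows. It runs the whole strategy, using the real respondent in position $i$ and simulating all other respondents from $g$ with its seed. It pays only for the real readings. If the real respondent is also drawn from $g$, its history has the same law as $x_i$ has under $g$. Applying admissibility to the scripts $\pi_{i,f}$ gives
\[
\sum_iE_fM_i^2\le\frac kD\sum_iE_fC_i\le k .
\]
Since $M_i^2\le1$, we have $1-u^2M_i^2\ge(1-u^2)^{M_i^2}$. By (\ref{eq:LR}) and Jensen's inequality,
\[
E_f\sqrt{L_uL_{-u}}=E_f\prod_i(1-u^2M_i^2)^{1/2}\ge E_f\,(1-u^2)^{\sum_iM_i^2/2}\ge(1-u^2)^{k/2}.
\]
This proves (\ref{eq:aff}).

Now average the risks at $f+uh$ and $f-uh$, and minimize pointwise over the value of $\hat T$. The two targets differ by $2uT(h)$, so
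\[
\rho\ge u^2T(h)^2\,E_f\frac{2L_uL_{-u}}{L_u+L_{-u}}\ge u^2T(h)^2\big(E_f\sqrt{L_uL_{-u}}\big)^2 .
\]
The second step is the Cauchy--Schwarz inequality, with $E_f(L_u+L_{-u})/2=1$. This proves (\ref{eq:two}).

For (\ref{eq:cr}), assume $\rho<\infty$, let $|s|<1$, and put $g=f+sh$. The ratio $L_s$ is a positive polynomial in $s$ with bounded degree and bounded coefficients, so we may differentiate under expectations. Since $E_fL_s\equiv1$, the Fisher information of all the data about $s$ is
\[
\mathcal I(s)=-E_g\,\partial_s^2\log L_s=\sum_iE_g\frac{M_i^2}{(1+sM_i)^2}.
\]
With $\pi=\pi_{i,g}$, the $i$-th term equals
\[
E_f^\pi\frac{M^2}{1+sM}\le\frac{k\,m_f^\pi}{D(1-|s|)}\le\frac{k\,m_g^\pi}{D(1-|s|)^2}=\frac{k\,E_gC_i}{D(1-|s|)^2},
\]
where we used $g\ge(1-|s|)f$. Hence $\mathcal I(s)\le k/(1-|s|)^2$.

Let $\mu(s)=E_{f+sh}\hat T$. The Cram\'er--Rao inequality gives $|\mu'(s)|\le\sqrt{\rho\,\mathcal I(s)}$. The bias at $s=\pm u$ is at most $\sqrt\rho$, and therefore
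\[
2u|T(h)|\le2\sqrt\rho+\frac{2u\sqrt{\rho k}}{1-u}.
\]
The choice $u=1/(1+k^{1/4})$ gives (\ref{eq:cr}).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
For (a), take $k=1$ and $u^2=1/2$ in (\ref{eq:two}).

For (c), inequality (\ref{eq:cr}) gives $R(D)\ge\omega(D/k)^2/(1+k^{1/4})^4$. Slow variation means that $\omega(D/k)^2\sim k\,\omega(D)^2$ for each fixed $k$. Let $D\to\infty$, and then $k\to\infty$. Note that $D\omega(D)^2$ is nondecreasing by (\ref{eq:scale}). It is positive because $I^\pi\le m_f^\pi$ makes every pair $1$-admissible. So it is indeed slowly varying when bounded.

For (d), take $k=\log_2(1/(8\delta))\ge1$ and $u^2=1/2$. By the Cauchy--Schwarz inequality and (\ref{eq:aff}),
\[
E_f\min\{L_u,L_{-u}\}\ge\tfrac12\big(E_f\sqrt{L_uL_{-u}}\big)^2\ge4\delta .
\]
So every test between $f+uh$ and $f-uh$ errs with probability at least $2\delta$ under one of them. Consequently, no error below $\omega(D/k)/\sqrt2$ can be guaranteed with probability $1-\delta$. Since $k\asymp\log(1/\delta)$, inequality (\ref{eq:scale}) completes the proof.
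\end{proof}

\section{Appendix}

\subsection{The Cost of Following a Respondent in the Plane}

We use the notation of Section \ref{sec:gauss}, with $d=2$ and $f=\varphi$.

\begin{lemma}
\label{lem:plane}
For all sufficiently large integers $n$ and every stopping time $\tau\ge1$,
\[
P_0(\tau>n)\le\frac{65\,E_f\tau}{\log n\,\log\log n}.
\]
\end{lemma}

\begin{proof}
On the first $t$ readings, the likelihood ratio of $P_f$ against $P_0$ is $U_t/(1+t)$, where
\[
U_t=\exp\frac{|Y_t|^2}{2(1+t)}.
\]
Hence
\[
E_f\tau=\int_0^\infty E_0\big[\one\{\tau>\lfloor x\rfloor\}\,U_{\lfloor x\rfloor}\big]\frac{dx}{1+\lfloor x\rfloor}.
\]
Put $\ell=\log n$ and $N=\lfloor\ell/\log\ell\rfloor-1$. Then $\ell^{N+1}\le n$, and $N\log\ell\ge\ell/2$ for large $n$. Restrict the integral to $\ell\le x<\ell^{N+1}$, and write $x=s\ell^k$ with $1\le s<\ell$. With $t_k=\lfloor s\ell^k\rfloor$, we obtain
\begin{equation}
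\label{eq:app}
E_f\tau\ge\frac12\int_1^\ell E_0\Big[\one\{\tau>n\}\sum_{k=1}^NU_{t_k}\Big]\frac{ds}s .
\end{equation}

Fix $s$. Given the readings up to time $t_{k-1}$, the vector $Y_{t_k}$ is a shifted planar Gaussian with variance $t_k-t_{k-1}$ in each coordinate. Shifting a centered Gaussian can only increase the probability of lying outside a centered disc. Also $(t_k-t_{k-1})/(1+t_k)\ge1-2/\ell$. So for $\ell\ge4$ and $1\le y\le\ell^{1/4}$,
\[
P_0(U_{t_k}>y\mid\text{readings up to }t_{k-1})\ge y^{-(1+t_k)/(t_k-t_{k-1})}\ge y^{-1-4/\ell}\ge\frac1{2y}.
\]
Thus $\min\{U_{t_k},\ell^{1/4}\}$ has conditional mean at least $(\log\ell)/8$. By the Azuma--Hoeffding inequality, for large $n$,
\[
P_0\Big(\sum_{k=1}^NU_{t_k}<\frac{N\log\ell}{16}\Big)\le\exp\Big(-\frac{N\log^2\ell}{128\sqrt\ell}\Big)\le\ell^{-2}.
\]
This holds for every $s$. Substituting into (\ref{eq:app}) gives
\[
E_f\tau\ge\frac{N\log^2\ell}{32}\big(P_0(\tau>n)-\ell^{-2}\big)_+\ge\frac{\ell\log\ell}{64}\big(P_0(\tau>n)-\ell^{-2}\big)_+ .
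\]
Since $E_f\tau\ge1$, the lemma follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{XLK} W. Xu, L. Lai and A. Khajehnejad, How did Donald Trump surprisingly win the 2016 United States presidential election? An information-theoretic perspective, arXiv:1812.11891, 2018.

\bibitem{DL} D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, II and III, \emph{Ann. Statist.} 19, 1991.

\bibitem{JN} A. Juditsky and A. Nemirovski, Nonparametric estimation by convex programming, \emph{Ann. Statist.} 37, 2009.

\bibitem{PW} Y. Polyanskiy and Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.

\bibitem{RS} A. Rohde and L. Steinberger, Geometrizing rates of convergence under local differential privacy constraints, \emph{Ann. Statist.} 48, 2020.

\bibitem{Elf} G. Elfving, Optimum allocation in linear regression theory, \emph{Ann. Math. Statist.} 23, 1952.

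\bibitem{LV} J. C. H. Lee and P. Valiant, Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins, \emph{SODA}, 2021.

\bibitem{BDG} A. Bassilakis, A. Drucker, M. G\"o\"os, L. Hu, W. Ma and L.-Y. Tan, The power of many samples in query complexity, \emph{ICALP}, 2020.

\bibitem{BB} S. Ben-David and E. Blais, A new minimax theorem for randomized algorithms, \emph{FOCS}, 2020.

\bibitem{WBH} Y. Wang, T. Z. Baharav, Y. Han, J. Jiao and D. Tse, Beyond the best: estimating distribution functionals in infinite-armed bandits, \emph{NeurIPS}, 2022; arXiv:2211.01743.

\bibitem{HSK} M. O. Harding, V. Singh and K. Kandasamy, Learning from biased and costly data sources: minimax-optimal data collection under a budget, arXiv:2602.17894.

\bibitem{Tao} S. Tao, The minimax value of outcome feedback in budget-constrained adaptive sampling, arXiv:2611.28252.

\bibitem{Rep} Replication counts for estimating a distribution of means, arXiv:2612.50815.

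\bibitem{GH} M. B. Giles and A.-L. Haji-Ali, Multilevel nested simulation for efficient risk estimation, arXiv:1802.05016.

\bibitem{Curv} Where curvature matters in adaptive estimation of nested expectations, arXiv:2612.50848.

\bibitem{Fan} K. Fan, Minimax theorems, \emph{Proc. Natl. Acad. Sci. USA} 39, 1953.

\bibitem{Pat} P. K. Pathak, Unbiased estimation in fixed cost sequential sampling schemes, \emph{Ann. Statist.} 4, 1976.

\bibitem{CH} R. J. Carroll and P. Hall, Optimal rates of convergence for deconvolving a density, \emph{J. Amer. Statist. Assoc.} 83, 1988.

\bibitem{HH} M. H. Hansen and W. N. Hurwitz, The problem of non-response in sample surveys, \emph{J. Amer. Statist. Assoc.} 41, 1946.

\bibitem{RG} C.-H. Rhee and P. W. Glynn, Unbiased estimation with square root convergence for SDE models, \emph{Oper. Res.} 63, 2015.

\end{thebibliography}

\end{document}
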